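# Sharp Risk Bounds for Lévy Processes in the PAC-Learning Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Tao (2010) bounded the risk error of a Lipschitz function class whose samples come from one path of a centered Lévy process. In this paper, we determine the order of this error at every confidence level. We allow a Gaussian component, any Lévy measure compatible with a finite mean, and arbitrary sampling times and weights. We first give a risk bound with explicit constants in terms of the generating triplet, and show that each of its terms is necessary, one of them up to the square root of the dimension. We then identify the whole tail of the worst-case error up to universal constants, in every dimension and for every norm. The main step is a new lower bound: with a universal positive probability, the error is at least a universal multiple of the first moment of the target distribution. Consequently, no deterministic choice of sampling times and weights makes the error converge to zero.

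## 1 Introduction

A risk bound states how far the empirical risk can be from the expected risk, uniformly over a function class and with a prescribed confidence. For independent and identically distributed (i.i.d.) samples, such bounds are the basis of the probably approximately correct (PAC) framework (Valiant, 1984), and they vanish at a rate set by the complexity of the class (Vapnik, 1999).

Less is known for dependent samples. Yu (1994) and Mohri and Rostamizadeh (2008) treated stationary mixing sequences. Kuznetsov and Mohri (2015) removed stationarity and mixing at the price of a discrepancy term. Lauer (2023) studied a risk that is averaged over the sampling times. We consider the following non-stationary model.

**Definition 1.1** *A Lévy process $(Z_t)_{t\ge0}$ on $\mathbb R^d$ is a process started at $0$ whose increments are independent and stationary and whose paths are right continuous with left limits.*

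Houdré (2002) and Houdré and Marchal (2008) proved concentration inequalities for a single Lipschitz function of $Z_t$, and Marcus and Rosiński (2001) found the order of $\mathrm E\|Z_t\|$. Zhang and Tao (2010) applied these results to learning, and later studied bounds based on covering numbers (Zhang and Tao, 2013). To our knowledge, no matching lower bounds on the risk error have been obtained.

Fix any norm $\|\cdot\|$ on $\mathbb R^d$, deterministic times $0\le t_1\le\dots\le t_N$, weights $\pi_n>0$ with sum one, and a probability measure $\gamma$ on $[0,\infty)$. Let $P_t$ be the law of $Z_t$ and let $Q=\int P_t\,\gamma(dt)$. The empirical and expected risks of a loss function $f$ are
$$\mathrm E_Nf=\sum_{n=1}^N\pi_nf(Z_{t_n}),\qquad Qf=\int f\,dQ .$$
The risk error of a class $\mathcal F$, and its worst case over 1-Lipschitz classes, are
$$\Phi=\sup_{f\in\mathcal F}|\mathrm E_Nf-Qf|,\qquad W=\sup_{\mathrm{Lip}(f)\le1}|\mathrm E_Nf-Qf| .$$
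Write $m(t)=\mathrm E\|Z_t\|$ and $m_\gamma=\int m(t)\gamma(dt)$.

Zhang and Tao (2010) take $\pi_n=1/N$ and let $\gamma$ be the point mass at $t$. Their Theorem 3.2 concerns a $\beta$-Lipschitz class and a centered process without Gaussian component. Under two regularity conditions on the Lévy measure and a condition on the functions that attain the supremum, it asserts that with high probability
$$\Phi\le(b+\lambda cK)\,h_c(t)+\frac\beta N\sum_{n=1}^Nm(|t-t_n|).\tag{1}$$
Here $h_c(t)$ is a fluctuation scale of $Z_t$, the parameters $b,c$ set the confidence, and $\lambda,K$ come from the conditions.

We replace (1) by a two-sided result. It needs none of these three conditions, allows a Gaussian component, and corrects the deviation term, which must depend on the sampling times. The upper bound uses truncation and an exponential inequality, as in Houdré and Marchal (2008). Hahn and Klass (1997) and Hitczenko and Montgomery-Smith (2001) showed that this method is sharp for sums of independent real variables, and we use their strategy. The new difficulty is to exclude cancellation between $\mathrm E_N$ and $Q$, for every process and every sampling scheme.

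Section 2 recalls the facts about Lévy processes that we need. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Lévy Processes

We refer to Sato (1999) for background. If $\mathrm E\|Z_1\|<\infty$ and $\mathrm EZ_1=0$, the Lévy–Khintchine formula reads
$$\mathrm Ee^{i\langle u,Z_t\rangle}=\exp\Big(-\frac t2\langle u,\mathbf Au\rangle+t\int\big(e^{i\langle u,y\rangle}-1-i\langle u,y\rangle\big)\nu(dy)\Big),$$
where $\mathbf A$ is the Gaussian covariance and $\nu$ is the Lévy measure. The jumps $(s,y)$ form a Poisson process with intensity $ds\,\nu(dy)$. For each $r>0$, the Lévy–Itô decomposition gives
$$Z_s=M^r_s+J^r_s+s\,b(r),\qquad b(r)=-\int_{\|y\|>r}y\,\nu(dy).\tag{2}$$
Here $J^r$ is the sum of the jumps of norm greater than $r$, and $M^r$ is an independent centered Lévy process whose jumps have norm at most $r$. Every infinitely divisible vector is distributed as the value at time 1 of a Lévy process.

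**Lemma 2.1** *Let $Y$ be any Lévy process in a finite-dimensional normed space, with Lévy measure $\nu_Y$. Put $Y_t^*=\sup_{s\le t}\|Y_s\|$ and let $x>0$.*

*(i) $\mathrm P(Y_t^*>30x)\le9\,\mathrm P(\|Y_t\|>x)$.*

*(ii) If all jumps have norm at most $r$, then $\mathrm P(Y_t^*>k(x+r))\le\mathrm P(Y_t^*>x)^k$ for $k=1,2,\dots$*

*(iii) $1-\exp\big(-2t\,\nu_Y(\|y\|>2x)\big)\le4\,\mathrm P(\|Y_t\|>x)$.*

All three parts are known. Part (i) is the maximal inequality of Montgomery-Smith (1993) for sums of i.i.d. vectors, applied on dyadic grids; see also Hitczenko and Montgomery-Smith (2001, Section 4). Part (ii) is the argument of Hoffmann-Jørgensen (1974): the first passage over $(k-1)(x+r)$ overshoots by at most $r$, and the strong Markov property applies. Part (iii) is Lévy's reflection argument. Let $Y'$ be an independent copy of $Y$. Reversing the first jump of $Y-Y'$ of norm greater than $2x$ preserves the law and moves the endpoint by more than $4x$. Hence the left side is at most $2\mathrm P(\|Y_t-Y'_t\|>2x)$.

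## 3 Main Results

The sampling scheme enters through
$$w(s)=\sum_{n:\,t_n\ge s}\pi_n,\qquad T_\pi=\int_0^{t_N}w(s)^2ds=\sum_{i,j}\pi_i\pi_j\min(t_i,t_j).$$
The sample mean $\bar Z=\sum_n\pi_nZ_{t_n}=\int w\,dZ$ is infinitely divisible, with Gaussian covariance $T_\pi\mathbf A$ and Lévy measure
$$\nu_\pi(B)=\int_0^{t_N}\nu(\{y:w(s)y\in B\})\,ds .$$
Let $\|\cdot\|_*$ be the dual norm and $\psi(z)=e^z-1-z$. For $0<\delta\le1/2$, define
$$\sigma^2=T_\pi\sup_{\|u\|_*\le1}\langle u,\mathbf Au\rangle,\qquad r_\delta=\inf\{r\ge0:\nu_\pi(\|y\|>r)\le\delta\},$$
$$D_\delta=\inf_{\lambda>0}\frac1\lambda\Big(\log\frac1\delta+\int_{\|y\|\le r_\delta}\psi(\lambda\|y\|)\,\nu_\pi(dy)\Big).$$
Let $Z^\delta$ be obtained from $Z$ by deleting the jumps $(s,y)$ with $w(s)\|y\|>r_\delta$, without recentering, and put
$$\mu_\delta=\sum_{n=1}^N\pi_n\mathrm E\|Z^\delta_{t_n}\| .$$

We make two assumptions throughout.

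(A1) $\mathrm E\|Z_1\|<\infty$, $\mathrm EZ_1=0$ and $m_\gamma<\infty$.

(A2) Every $f\in\mathcal F$ is $\beta$-Lipschitz.

**Remark:**

(i) We have $\Phi\le\beta W$, with equality for the class of all $\beta$-Lipschitz functions. Thus the best risk bound under (A2) is determined by the distribution of $W$. By separability, the suprema can be taken over countable subclasses.

(ii) For the Euclidean norm, $m_\gamma$ and $\mu_\delta$ are explicit up to universal factors. By Marcus and Rosiński (2001) and Jensen's inequality, an infinitely divisible vector with mean $a$, Gaussian covariance $\Sigma$ and Lévy measure $\nu'$ has expected norm of order
$$\|a\|+\sqrt{\operatorname{tr}\Sigma}+\inf\Big\{x>0:\int\min\Big(\frac{\|y\|^2}{x^2},\frac{\|y\|}x\Big)\nu'(dy)\le1\Big\}.$$

(iii) From now on, $c$ and $C$ denote positive universal constants, whose values may change. They do not depend on the process, the dimension, the norm, the sampling scheme, $\gamma$ or $\delta$.

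### 3.1 Risk Bounds

We begin with the lower bound on which the optimality statements rest.

**Theorem 3.1** *We have $\mathrm P(W\ge c\,m_\gamma)\ge c$.*

The estimate $f(0)$ of $Qf$ uses no data and has worst-case error exactly $m_\gamma$. So at high confidence, the empirical risk improves on this trivial estimate by at most a universal factor. We now state the main theorem.

**Theorem 3.2** *Let $0<\delta\le1/2$.*

*(i) With probability at least $1-2\delta$,*
$$\Phi\le\beta\Big(m_\gamma+\mu_\delta+\sigma\sqrt{2\log(1/\delta)}+D_\delta\Big).\tag{3}$$

*(ii) With probability at least $c\delta$,*
$$W\ge c\Big(m_\gamma+\mu_\delta+\sigma\sqrt{\log(1/\delta)}+r_\delta+\frac{D_\delta}{\sqrt d}\Big).\tag{4}$$

In any fixed dimension, (3) is therefore optimal, up to constant factors in the bound and in $\delta$, for each individual process and sampling scheme. The next theorem removes the dependence on the dimension by using the laws of the increments. For $v<1$, let
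$$\theta(v)=\inf\Big\{s\ge0:\sum_{t_n\le s}\pi_n\ge v\Big\},\qquad s_j=\theta(1-2^{-j}),$$
so that $s_0=0$, and put
$$S=\sum_{j\ge1}2^{-j}\|Z_{s_j}-Z_{s_{j-1}}\| .$$

**Theorem 3.3** *For all $x>0$,*
$$\frac1C\,\mathrm P(m_\gamma+S>Cx)\le\mathrm P(W>x)\le C\,\mathrm P(m_\gamma+S>x/C).$$

The terms of $S$ are independent and nonnegative, so Theorem 5.1 of Hitczenko and Montgomery-Smith (2001) expresses its tail through their individual laws. For equal weights, $s_j=t_{\lceil N(1-2^{-j})\rceil}$ for $j\ge1$. In that case at most $1+\log_2N$ of the sampling times affect the order of the error.

### 3.2 Convergence Analysis

We first put (3) in a form comparable with (1).

**Corollary 3.4** *Let $\pi_n=1/N$ and let $\gamma$ be the point mass at $t$. With probability at least $1-2\delta$,*
$$\Phi\le\beta\Big((1+e^\delta)m(t)+\frac{e^\delta}N\sum_{n=1}^Nm(|t-t_n|)+\sigma\sqrt{2\log(1/\delta)}+D_\delta\Big).$$
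*Put $v_q=\int_0^{t_N}w^q\,ds\int\|y\|^q\nu(dy)$. Then $D_\delta\le3(v_q/\delta)^{1/q}$ for $1\le q\le2$. If all jumps have norm at most $\rho$, then*
$$D_\delta\le\sqrt{2v_2\log(1/\delta)}+\frac\rho3\log(1/\delta).$$

For bounded jumps, the dependence on the confidence is thus logarithmic, whereas the first term of (1) grows like a power of $1/\delta$.

The dependence of $D_\delta$ on the sampling times is necessary. Take $d=1$, $\mathbf A=0$, $\nu(dy)=|y|^{-5/2}\mathbf 1_{|y|\le1}dy$, $N=1$, $t_1=1$, and let $\mathcal F$ contain only the identity. The assumptions of Zhang and Tao (2010) hold. Since $\Phi=|Z_1|$ does not depend on $t$, their auxiliary Lipschitz property of $\Phi$ holds surely. For any fixed confidence parameters, the right side of (1) tends to $\mathrm E|Z_1|$ as $t\to0$, and $\Phi$ exceeds this value with a fixed positive probability. So (1) cannot hold at high confidence in this example.

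Theorem 3.1 shows that $W$ does not vanish as $N\to\infty$. The same is true of a much smaller class.

**Theorem 3.5** *Suppose $m_\gamma>0$. There are a number $\varepsilon_0>0$ and a uniformly bounded class $\mathcal F$ of 1-Lipschitz functions, with finite covering numbers in the supremum norm, such that*
$$\mathrm P(\Phi\ge\varepsilon_0)\ge2^{-18}$$
*for every $N$ and all sampling times and weights.*

Hence finite covering numbers do not imply convergence in this model. The convergence statement of Zhang and Tao (2010, Theorem 3.5) does not give convergence in probability, because its bound on the failure probability tends to one.

Two examples show the limits of Theorem 3.1. Let $\Pi$ be a Poisson process of rate one, and let $\gamma$ be the point mass at a small $t$. We use that $\Pi_t$ can be coupled with a Bernoulli($t$) variable at $L^1$ distance $2(t-1+e^{-t})\le t^2$.

* *The probability cannot be made close to one.* Sample $Z_s=\Pi_s-s$ at times $t$ and $1$, with weights $1-t$ and $t$. The event $\{\Pi_t=0,\Pi_1=2\}$ has probability $(1-t)^2/(2e)$. On it $W\le2t^2$, while $m_\gamma=2te^{-t}$.
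* *Centering cannot be dropped.* Sample $Z_s=\Pi_s+s/t$ at times $t$ and $2t$, with the same weights. Then $W\le t^2$ with probability at least $e^{-2t}$, while $\mathrm E|Z_t-\mathrm EZ_t|=2te^{-t}$.

## 4 Proofs of Lemmas and Theorems

We say that a linear functional $u$ *norms* $x$ if $\|u\|_*\le1$ and $u(x)=\|x\|$. We also use the elementary fact that, for $y>0$,
$$0\le\xi\le y\ \text{ and }\ \mathrm E\xi\ge\eta y\quad\Longrightarrow\quad\mathrm P(\xi>\eta y/2)\ge\eta/2.\tag{5}$$

### 4.1 Proof of Theorem 3.1

We may assume $m_\gamma>0$. Put $\alpha=2^{-10}$, and let $\Delta_r(x)$ be the distance from $x$ to the ray $\{s\,b(r):s\ge0\}$. The function $\Delta_r$ is convex and 1-Lipschitz, and $\Delta_r(x)\le\|x\|$.

At scale $r$, the drift carries the path along this ray. Lemma 4.1 shows that, summed over the scales, a fixed fraction of the first moment of $Q$ lies away from the rays. Lemma 4.2 shows that a path acquires a random shift by the time it leaves the ray. Lemma 4.3 detects this shift with a Lipschitz function.

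**Lemma 4.1** *There is a universal $c_1\in(0,1)$ such that*
$$\sum_{k\in\mathbb Z}2^k\,Q\big(\Delta_{2^k}\ge2\alpha2^k\big)\ge c_1m_\gamma .$$

**Proof of Lemma 4.1.** Both sides are linear in $\gamma$, so it suffices to treat $Q=P_t$ with $m=m(t)>0$. Let $b_k=b(2^k)$, let $u_k$ norm $b_k$, and put $q_k(x)=\|x\|-u_k(x)$. This function is nonnegative, is 2-Lipschitz and vanishes on the ray. Hence $q_k\le2\Delta_{2^k}$.

Choose $\rho=2^{k_0}\in[32m,64m)$ and put $a=t\int_{\|y\|>\rho}\|y\|\nu(dy)$. Lemma 2.1(iii) and Markov's inequality give
$$t\,\nu(\|y\|>\rho)\le1/4.\tag{6}$$

*Case 1: $a\le m/8$.* Let $M=M^\rho_t$. By (2), $\mathrm E\|Z_t-M\|\le2a$, and by Jensen's inequality $\mathrm E\|M\|\le m$. Since $M$ is centered,
$$\mathrm Eq_{k_0}(M)=\mathrm E\|M\|\ge3m/4 .$$
Doob's inequality gives $\mathrm P(\sup_{s\le t}\|M^\rho_s\|>2m)\le1/2$. By Lemma 2.1(ii), $\mathrm P(\|M\|>66km)\le2^{-k}$, so $\mathrm Eq_{k_0}(M)^2\le Cm^2$. The Paley–Zygmund inequality now yields $\mathrm P(q_{k_0}(M)\ge m/2)\ge c$.

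Independently of $M$, we have $J_t^\rho=0$ with probability at least $3/4$, by (6). When both events occur,
$$\Delta_\rho(Z_t)\ge\Delta_\rho(M)-t\|b(\rho)\|\ge m/4-m/8\ge2\alpha\rho .$$
So the term $k=k_0$ alone is at least $cm$.

*Case 2: $a>m/8$.* Let $A_k=\{2^k<\|y\|\le2^{k+1}\}$. Then
$$\int_{A_k}u_k\,d\nu=u_k(b_{k+1}-b_k)\le\|b_{k+1}\|-\|b_k\| .$$
Since $b_k\to0$ as $k\to\infty$, the sum of these integrals over $k\ge k_0$ is at most zero. Therefore
$$t\sum_{k\ge k_0}\int_{A_k}q_k\,d\nu\ge a .$$
Let $B_k=\{y\in A_k:q_k(y)\ge\|y\|/2\}$. The sets $A_k\setminus B_k$ contribute at most $a/2$ to the left side, and $q_k\le2^{k+2}$ on $A_k$. Hence
$$\sum_{k\ge k_0}2^k\,t\nu(B_k)\ge a/8.\tag{7}$$

Fix $k\ge k_0$, and let $X$ be $Z_t$ minus the sum of its jumps in $B_k$. It is independent of these jumps. By Markov's inequality and (6),
$$\mathrm P(\text{no jump in }B_k\text{ up to time }t,\ \|X\|\le2m)\ge1/2-1/4 .$$
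The probability of exactly one such jump together with $\|X\|\le2m$ is $t\nu(B_k)$ times this probability. On that event, if $y$ is the jump,
$$\Delta_{2^k}(Z_t)\ge q_k(y)/2-2m\ge2^k/4-2^k/16\ge2\alpha2^k .$$
By (7), the sum in the lemma is at least $a/32\ge m/256$. □

**Lemma 4.2** *For every $r>0$ there are a process $\tilde Z$ with the law of $Z$, a random time $\tau$ and a random vector $h$ such that, with probability at least $\alpha/80$, all of the following hold:*

*(a) $\|h\|\ge\alpha r/2$;*

*(b) $\Delta_r(Z_s)\le\alpha r$ and $\Delta_r(\tilde Z_s)\le\alpha r$ for $s<\tau$;*

*(c) $\tilde Z_s=Z_s+h$ for $s\ge\tau$.*

**Proof of Lemma 4.2.** Let $U_s=Z_s-s\,b(r)$ and $\tau=\inf\{s:\|U_s\|>\alpha r\}$. The Lévy process $U$ is not identically zero, because $Z$ is centered and nonzero. It is therefore almost surely unbounded, so $0<\tau<\infty$ and $\|U_\tau\|\ge\alpha r$. Put $\eta=\alpha/16$ and choose $T$ with
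$$\mathrm P(\tau<T)\le\eta\le\mathrm P(\tau\le T).$$

Let $Z'$ be an independent copy of $Z$, with corresponding $U'$ and $\tau'$, and with martingale part $M'$ in (2). Before $\tau'$ there is no jump of norm greater than $r$. Hence $M'=U'$ on $[0,\tau')$, and $\|M'_{s\wedge\tau'}\|\le2r$ for all $s$.

Fix $s\in(0,T]$ and a vector $z$ with $\|z\|\ge\alpha r$, and let $u$ norm $z$. Almost surely there is no jump at time $s$. So on $\{\tau'\ge s\}$ we have $M'_s=U'_s$ and $\|U'_s\|\le\alpha r$. Put $x=\mathrm P(\tau'\ge s,\ u(U'_s)\le\alpha r/2)$. Optional stopping gives
$$0=\mathrm E\,u(M'_{s\wedge\tau'})\ge(1-\eta-x)\frac{\alpha r}2-x\alpha r-2r\eta ,$$
and so $x\ge1/5$. Thus $\mathrm P(\tau'\ge s,\ \|U'_s-z\|\ge\alpha r/2)\ge1/5$.

Apply this conditionally on $Z$, with $s=\tau$ and $z=U_\tau$. With $h=Z'_\tau-Z_\tau$, the event $\{\tau\le T,\ \tau'\ge\tau,\ \|h\|\ge\alpha r/2\}$ has probability at least $\eta/5$. Define $\tilde Z_s=Z'_s$ for $s<\tau$ and $\tilde Z_s=Z_s+h$ for $s\ge\tau$. By the strong Markov property of $(Z,Z')$ at $\tau$, the process $\tilde Z$ has the law of $Z'$. Properties (a)–(c) hold on the event just described. □

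Fix $L\ge1$. Let $\mathcal H_r$ be the class of 1-Lipschitz functions that vanish on $\{\|x\|\le\alpha r\}$ and are constant on $\{\|x\|\ge6Lr\}$. Let $W_r$ be its risk error.

**Lemma 4.3** *For every $r>0$ we have $\mathrm P(W_r\ge e_r)\ge\alpha/160$, where*
$$e_r=\frac{\alpha^2r}{112L}\Big(Q(\Delta_r\ge2\alpha r)-5\,Q(\|x\|>Lr)\Big)_+ .$$

**Proof of Lemma 4.3.** We argue pathwise on the event of Lemma 4.2. Write $[z]=\min(1,\max(0,z))$, let $u$ norm $h$, and define
$$\varphi(x)=\Big[\frac{\Delta_r(x)}{\alpha r}-1\Big],\qquad g(x)=\Big[\frac12+\frac{u(x)}{4Lr}\Big],$$
$$\chi(x)=\Big[\frac{6Lr-\|x\|}{4Lr}\Big],\qquad\omega(x)=\Big[\frac{\|x\|}{Lr}-1\Big].$$

Put $\varphi_\pm(x)=\inf_{v\ge0}\varphi(x\pm vh)$. These functions are $(\alpha r)^{-1}$-Lipschitz and satisfy $0\le\varphi_\pm\le\varphi$. In the direction $h$, the function $\varphi_+$ is nondecreasing and $\varphi_-$ is nonincreasing. Since the sublevel sets of $\varphi$ are convex, $\varphi\le\max(\varphi_+,\varphi_-)$. Let
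$$G=g\varphi_+-(1-g)\varphi_-,\qquad F=\chi G .$$
Then $|G|\le1$, the function $G$ vanishes wherever $\varphi$ does, and
$$G(x+h)-G(x)\ge\big(g(x+h)-g(x)\big)\big(\varphi_+(x)+\varphi_-(x)\big)\ge0.\tag{8}$$

Put $\kappa=\min(1,\|h\|/(4Lr))\ge\alpha/(8L)$. We claim that for all $x$,
$$F(x+h)-F(x)\ge\kappa\big(\chi(x)\varphi(x)-2\omega(x)-2\omega(x+h)\big).\tag{9}$$
If $x$ and $x+h$ both have norm at most $2Lr$, then $\chi=1$ at both points and $g(x+h)-g(x)=\kappa$, so (9) follows from (8). Otherwise the right side of (9) is at most $-\kappa$, while the left side equals
$$\chi(x+h)\big(G(x+h)-G(x)\big)+G(x)\big(\chi(x+h)-\chi(x)\big)\ge-\kappa .$$
This proves the claim.

Let $\tilde{\mathrm E}_N$ and $\tilde W_r$ refer to $\tilde Z$. For $t_n\ge\tau$, apply (9) at $x=Z_{t_n}$. For $t_n<\tau$, property (b) gives $F(Z_{t_n})=F(\tilde Z_{t_n})=\varphi(Z_{t_n})=0$. Summing with the weights $\pi_n$, we get
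$$\tilde{\mathrm E}_NF-\mathrm E_NF\ge\kappa\big(\mathrm E_N(\chi\varphi)-2\mathrm E_N\omega-2\tilde{\mathrm E}_N\omega\big).\tag{10}$$

The Lipschitz constants of $F$, $\chi\varphi$ and $\omega$ are at most $\frac1{\alpha r}+\frac3{4Lr}\le\frac2{\alpha r}$. After multiplication by $\alpha r/2$, all three functions lie in $\mathcal H_r$. So each empirical risk in (10) is within
$$\varepsilon=\frac2{\alpha r}\max(W_r,\tilde W_r)$$
of the corresponding expected risk. Since $\kappa\le1$, we obtain
$$7\varepsilon\ge\kappa\big(Q(\chi\varphi)-4Q\omega\big)\ge\kappa\big(Q(\Delta_r\ge2\alpha r)-5Q(\|x\|>Lr)\big).$$
Thus $\max(W_r,\tilde W_r)\ge e_r$ with probability at least $\alpha/80$. The lemma follows because $W_r$ and $\tilde W_r$ have the same law. □

**Proof of Theorem 3.1.** We add the errors over dyadic shells, in the spirit of the decomposition of Lipschitz-free spaces by Kalton (2004). Take $L=20/c_1$. Since $\sum_k2^kQ(\|x\|>L2^k)\le2m_\gamma/L$, Lemma 4.1 gives
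$$e_*:=\sum_{k\in\mathbb Z}e_{2^k}\ge\frac{\alpha^2c_1}{224L}\,m_\gamma.\tag{11}$$
The sum is finite because $\Delta_r(x)\le\|x\|$ and $m_\gamma<\infty$.

A function in $\mathcal H_{2^k}$ is locally constant outside the closed shell $\{\alpha2^k\le\|x\|\le6L2^k\}$. Each point lies in at most $n_0=1+\log_2(6L/\alpha)$ shells. Hence any finite sum $\sum_kf_k$ with $f_k\in\mathcal H_{2^k}$ is locally, and therefore globally, $n_0$-Lipschitz. Each class is closed under change of sign, so
$$\sum_kW_{2^k}\le n_0W .$$
Apply (5) and Lemma 4.3 to $\xi=\sum_ke_{2^k}\mathbf 1\{W_{2^k}\ge e_{2^k}\}\le e_*$. With probability at least $\alpha/320$, we get $n_0W\ge\xi>\alpha e_*/320$. Together with (11), this proves the theorem. □

### 4.2 Proof of Theorem 3.2

Let $R=\sum_n\pi_n\|Z_{t_n}\|$. Testing with $f=\|\cdot\|$, and comparing a general $f$ with $f(0)$, gives
$$R-m_\gamma\le W\le R+m_\gamma.\tag{12}$$
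The next lemma combines the inequality of Houdré (2002) with Gaussian concentration. We include a proof because we need it for a general norm.

**Lemma 4.4** *Let $Y$ be infinitely divisible in a finite-dimensional normed space, with a Lévy measure $\nu'$ of bounded support. Suppose that every norm-one functional of its Gaussian part has variance at most $\sigma^2$. Then, for $\lambda>0$,*
$$\log\mathrm Ee^{\lambda(\|Y\|-\mathrm E\|Y\|)}\le\frac{\lambda^2\sigma^2}2+\int\psi(\lambda\|y\|)\nu'(dy).$$

**Proof of Lemma 4.4.** First let $(Y_v)$ be compound Poisson and let $f$ be 1-Lipschitz. Put $f_v(x)=\mathrm Ef(x+Y_{1-v})$ and $H(v)=\mathrm Ee^{\lambda f_v(Y_v)}$. Since $\psi(z)\le\psi(|z|)$,
$$H'(v)=\mathrm E\Big[e^{\lambda f_v(Y_v)}\int\psi\big(\lambda f_v(Y_v+y)-\lambda f_v(Y_v)\big)\nu'(dy)\Big]\le H(v)\int\psi(\lambda\|y\|)\nu'(dy).$$
Integrating over $[0,1]$ gives the inequality for $f(Y_1)$, with $\sigma=0$. An infinitely divisible vector with bounded jumps and no Gaussian part is an $L^1$ limit of shifted compound Poisson vectors, obtained by removing the small jumps. Fatou's lemma extends the inequality to it. Finally, if $\Gamma$ is the Gaussian part, use Gaussian concentration conditionally on the jump part, and then take $f(x)=\mathrm E\|x+\Gamma\|$. □

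**Proof of Theorem 3.2.** Put $p=\log(1/\delta)$. Equip $(\mathbb R^d)^N$ with the norm $|x|_\pi=\sum_n\pi_n\|x_n\|$ and let $Y=(Z^\delta_{t_n})_{n\le N}$. This vector is infinitely divisible, and $\mathrm E|Y|_\pi=\mu_\delta$.

A retained jump $(s,y)$ contributes to $Y$ a vector of norm $w(s)\|y\|\le r_\delta$. A functional of norm at most one has the form $\sum_n\pi_nu_n(x_n)$ with $\|u_n\|_*\le1$. Since $\|\sum_{t_n\ge s}\pi_nu_n\|_*\le w(s)$, its variance on the Gaussian part is at most $\sigma^2$.

Let $\Omega_0$ be the event that no jump is deleted. It is independent of $Y$, has probability at least $e^{-\delta}\ge1-\delta$, and on it $R=|Y|_\pi$.

*(i)* Let $I(\lambda)$ be the integral in the definition of $D_\delta$. By Lemma 4.4 and Markov's inequality, for each $\lambda>0$, with probability at least $1-\delta$,
$$|Y|_\pi\le\mu_\delta+\frac p\lambda+\frac{\lambda\sigma^2}2+\frac{I(\lambda)}\lambda .$$
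The ratio $I(\lambda)/\lambda$ is nondecreasing. Taking $\lambda=\min(\lambda_1,\lambda_2)$ therefore bounds the right side by
$$\mu_\delta+\Big(\frac p{\lambda_1}+\frac{\lambda_1\sigma^2}2\Big)+\frac{p+I(\lambda_2)}{\lambda_2}.$$
Taking infima gives $|Y|_\pi\le\mu_\delta+\sigma\sqrt{2p}+D_\delta$ with probability at least $1-\delta$. Intersecting with $\Omega_0$ and using (12) proves (3).

*(ii)* Fix a universal $c_0\le1/18$ smaller than the constant of Theorem 3.1. Suppose that $x>0$ satisfies $\mathrm P(W>x)\le c_0\delta$. It suffices to show that each of the five terms in (4) is at most $Cx$.

Theorem 3.1 gives $m_\gamma\le Cx$. Since $Q$ is centered, linear test functions give $\|\bar Z\|\le W$. By Lemma 2.1(iii),
$$1-e^{-2\nu_\pi(\|y\|>2x)}\le4c_0\delta\le1-e^{-2\delta},$$
and so $r_\delta\le2x$.

By (12) and the independence of $\Omega_0$ and $Y$, we have $\mathrm P(|Y|_\pi>x+m_\gamma)\le2c_0\delta$. Regard $Y$ as the value at time 1 of a Lévy process, whose jumps then have norm at most $r_\delta$. Put $z=30(x+m_\gamma)+r_\delta\le Cx$. Parts (i) and (ii) of Lemma 2.1 give
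$$\mathrm P(|Y|_\pi>kz)\le\delta^k,\qquad k=1,2,\dots$$
Hence $\mu_\delta\le2z$. Moreover, with $\lambda_0=p/(2z)$,
$$\mathrm Ee^{\lambda_0|Y|_\pi}\le\sum_{k\ge0}\delta^k\delta^{-(k+1)/2}\le e^{3p}.$$

The vector $\bar Y=\sum_n\pi_nZ^\delta_{t_n}$ satisfies $\|\bar Y\|\le|Y|_\pi$. Its Gaussian covariance is $T_\pi\mathbf A$, and its Lévy measure is $\nu_\pi$ restricted to $\{\|y\|\le r_\delta\}$. For $\|u\|_*\le1$, add the logarithms of $\mathrm Ee^{\lambda_0u(\bar Y)}$ and $\mathrm Ee^{-\lambda_0u(\bar Y)}$. The drift cancels, leaving
$$\lambda_0^2T_\pi\langle u,\mathbf Au\rangle+2\int_{\|y\|\le r_\delta}\big(\cosh(\lambda_0u(y))-1\big)\nu_\pi(dy)\le6p.\tag{13}$$
In particular, $\sigma\sqrt p\le2\sqrt6\,z$.

By John's theorem (see Ball, 1997), there are finitely many functionals $u_i$ with $\|u_i\|_*\le1$, and weights $a_i\ge0$ with sum one, such that $\|y\|^2\le d\sum_ia_iu_i(y)^2$ for all $y$. The function $s\mapsto\psi(\sqrt s)$ is increasing and convex, so
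$$\psi\big(\lambda_0\|y\|/\sqrt d\big)\le\sum_ia_i\psi(\lambda_0|u_i(y)|)\le2\sum_ia_i\big(\cosh(\lambda_0u_i(y))-1\big).$$
By (13), $I(\lambda_0/\sqrt d)\le6p$. Therefore $D_\delta\le7p\sqrt d/\lambda_0=14\sqrt d\,z$. □

### 4.3 Proof of Theorem 3.3

We need a standard comparison principle (see Kwapień and Woyczyński, 1992).

**Lemma 4.5** *Let $(\xi_j)$ and $(\zeta_j)$ each be a sequence of independent nonnegative variables. Suppose that $\mathrm P(\xi_j>x)\le K\,\mathrm P(\zeta_j>x)$ for all $j$ and all $x>0$, where $K$ is a positive integer. Then*
$$\mathrm P\Big(\sum_j\xi_j>x\Big)\le K\,\mathrm P\Big(\sum_j\zeta_j>x/K\Big).$$

**Proof of Lemma 4.5.** Assign each index independently and uniformly to one of $K$ groups. The contribution of $\xi_j$ to a given group is stochastically dominated by $\zeta_j$. So each group sum is stochastically dominated by $\sum_j\zeta_j$, and a union bound finishes the proof. □

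**Proof of Theorem 3.3.** We first show that
$$\mathrm P(R>x)\le C\,\mathrm P(S>x/C),\qquad\mathrm P(S>x)\le C\,\mathrm P(R>x/C).\tag{14}$$
For $j\ge-1$, let $I_j=[1-2^{-j},1-2^{-j-1})$, so that $\theta(I_j)\subset[s_j,s_{j+1}]$. Let $R_j$ be the average of $\|Z_{\theta(v)}\|$ over $v\in I_j$. Then $R_{-1}=0$ and
$$R=\int_0^1\|Z_{\theta(v)}\|\,dv=\sum_{j\ge0}2^{-j-1}R_j .$$
For $j\ge1$, put $X_j=Z_{s_j}-Z_{s_{j-1}}$ and $X_j^*=\sup_{s_{j-1}\le s\le s_j}\|Z_s-Z_{s_{j-1}}\|$.

Since $R_j\le\sum_{i\le j+1}X_i^*$, we have $R\le2\sum_i2^{-i}X_i^*$. Lemma 2.1(i) and Lemma 4.5 give the first inequality in (14).

For the second, let $V_j$ be the average of $\|Z_{\theta(v)}-Z_{\theta(v')}\|$ over $(v,v')\in I_j\times I_{j-2}$, for $j\ge1$. Then $V_j\le R_j+R_{j-2}$, so $\sum_j2^{-j}V_j\le3R$. We claim that
$$\mathrm P(\|X_j\|>x)\le36\,\mathrm P(V_j>x/2160).\tag{15}$$

Suppose first that $\mathrm P(\|X_j\|>x/2)\ge1/2$. Every interval $[\theta(v'),\theta(v)]$ contains $[s_{j-1},s_j]$. By Lemma 2.1(i), the increment over it has norm greater than $x/60$ with probability at least $1/18$. By (5), with probability at least $1/36$, this happens for more than a fraction $1/36$ of the pairs $(v,v')$. This gives (15).

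Suppose next that $\mathrm P(\|X_j\|>x/2)<1/2$. By Jensen's inequality, $V_j\ge\|X_j+\zeta\|$, where $\zeta$ is built from increments outside $[s_{j-1},s_j]$ and is independent of $X_j$. If $X_j'$ is a further independent copy of $X_j$, then
$$\tfrac12\mathrm P(\|X_j\|>x)\le\mathrm P(\|X_j-X'_j\|>x/2)\le2\,\mathrm P(\|X_j+\zeta\|>x/4).$$
This again gives (15).

The variable $V_j$ depends only on the increments in $[s_{j-2},s_{j+1}]$. So the $V_j$ are independent within each residue class of $j$ modulo 3. Applying (15) and Lemma 4.5 to each class proves the second inequality in (14).

The upper bound of the theorem follows from (12) and (14). For the lower bound, let $C\ge1$ be the constant in (14) and let $c$ be the constant in Theorem 3.1. If $x<4Cm_\gamma$, then
$$\mathrm P\big(W>cx/(4C)\big)\ge c\ge c\,\mathrm P(m_\gamma+S>x).$$
If $x\ge4Cm_\gamma$, then (12) and (14) give
$$\mathrm P(m_\gamma+S>x)\le\mathrm P(S>x/2)\le C\,\mathrm P\big(R>x/(2C)\big)\le C\,\mathrm P\big(W>x/(4C)\big).$$
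□

### 4.4 Proofs of Corollary 3.4 and Theorem 3.5

**Proof of Corollary 3.4.** Since $Z^\delta$ is independent of $\Omega_0$ and equals $Z$ on $\Omega_0$, we have $\mu_\delta\le e^\delta\sum_n\pi_nm(t_n)$. Also $m(t_n)\le m(t)+m(|t-t_n|)$. The risk bound now follows from (3).

For the bounds on $D_\delta$, we may assume $0<v_q<\infty$. Put $r=(v_q/\delta)^{1/q}$. Since $v_q=\int\|y\|^q\nu_\pi(dy)$, Markov's inequality gives $r_\delta\le r$. For $0\le s\le1$ we have $\psi(ps)\le s^qe^p$. Hence $I(p/r)\le1$, and $D_\delta\le r(1+1/p)\le3r$. If the jumps are bounded by $\rho$, then
$$I(\lambda)\le\frac{\lambda^2v_2}{2(1-\lambda\rho/3)},\qquad0<\lambda<3/\rho ,$$
and optimizing over $\lambda$ gives the last assertion. □

**Proof of Theorem 3.5.** By (11), there is $r=2^k$ with $e_r>0$. Neither $e_r$ nor $\mathcal H_r$ depends on the sampling scheme. The class $\mathcal H_r$ is bounded by $6Lr$, and it is totally bounded in the supremum norm by the Arzelà–Ascoli theorem. Take $\mathcal F=\mathcal H_r$ and $\varepsilon_0=e_r$. Since $\alpha/160>2^{-18}$, Lemma 4.3 gives the result. □

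## 5 Conclusion

We have found the order of the worst-case Lipschitz risk error for samples from one path of a centered Lévy process. The bound in terms of the generating triplet has explicit constants and is optimal up to universal constants and a factor $\sqrt d$ in one term. The description by independent increments is optimal up to universal constants in every dimension. Both rest on the fact that the error stays above a fixed multiple of $m_\gamma$ with a fixed probability, however the path is sampled.

We have not optimized the constants in the lower bounds, and the optimality statements concern the full Lipschitz class. The order of the error for a prescribed smaller class, and for processes with nonzero mean, is left for future work.
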